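# A TIGHT LOWER BOUND FOR THE DOUBLE INERTIAL ISHIKAWA FORWARD-BACKWARD ALGORITHM WITH SMALL OUTER WEIGHT AND ADMISSIBLE INERTIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much inertia can speed up Cholamjiak's double inertial Ishikawa forward-backward algorithm on least squares problems with a convex regularizer. The algorithm starts from rest and its projection is inactive. The inner weight $\alpha$, the outer weight $\beta$ and the step size are constant, and the step size is at most the reciprocal Lipschitz constant. The inertial parameters are prescribed in advance and vary freely within an admissible class, which contains every one-step schedule in $[0,1]$ and allows second terms of either sign. If $\beta\le\alpha^4/256$, the optimal worst-case error of the best of $N$ iterates has exact order $1/N$, which is attained without inertia. In this range, any admissible schedule whose average momentum exceeds a constant can amplify the error to $e^{c\sqrt N}$. The examples are polyhedral and have dimension $O(N)$. If $\beta\ge\alpha^4/(1+3\alpha)$, the optimal order is $1/N^2$, so the fourth power is sharp.

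**Keywords.** Variational inclusion problem, inertial method, Ishikawa iteration, lower bound, regularized least squares.

## 1. Introduction and Preliminaries

Let $\mathcal H$ be a real Hilbert space, let $\mathbb F:\mathcal H\to\mathcal H$ be cocoercive, and let $\mathbb G:\mathcal H\to2^{\mathcal H}$ be maximal monotone. We consider the inclusion

$$0\in(\mathbb F+\mathbb G)f^*.\tag{1.1}$$

A basic instance is the regularized least squares problem

$$\min_{f\in\mathcal H}\ \Phi(f)=\tfrac12\|Hf-y\|^2+\psi(f),\tag{1.2}$$

where $H$ is bounded and linear, $\psi$ is proper, convex and lower semicontinuous, and a minimizer $f^*$ exists. Here $\mathbb Ff=H^*(Hf-y)$ and $\mathbb G=\partial\psi$. For $\gamma>0$, the solutions are the fixed points of $J=(I+\gamma\mathbb G)^{-1}(I-\gamma\mathbb F)$.

Following the double inertial method of Jun-On and Cholamjiak [5], Cholamjiak [2] proposed an Ishikawa-type algorithm for (1.1). With constant step size and constant weights $\alpha,\beta\in(0,1]$, it reads

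$$\begin{cases}g^k=(1-\alpha)f^k+\alpha Jf^k,\\ h^{k+1}=(1-\beta)f^k+\beta Jg^k,\\ f^{k+1}=P_{\mathcal P}\big(h^{k+1}+\theta^k(h^{k+1}-h^k)+\delta^k(h^k-h^{k-1})\big),\quad k\ge0.\end{cases}\tag{1.3}$$

For the usual step sizes and a closed convex set $\mathcal P$ containing a solution, weak convergence is proved in [2] when the inertial terms are absolutely summable. The algorithm is then applied to problems of the form (1.2). No rate is given, and no relation between $\alpha$ and $\beta$ is required. Inertia improves the forward-backward rate from $1/N$ to $1/N^2$ [1], so we ask whether it can do the same for (1.3) throughout this range of weights.

Several recent results are close to this question. Khaled et al. [6] accelerate an outer loop around several gradient steps. Their primary update uses the full inner displacement, whereas (1.3) multiplies it by $\beta$. For momentum methods with constant parameters, Goujaud, Taylor and Dieuleveut [3], Pasechnyuk-Vilensky and Takáč [9, 10], and Pokutta and Stellato [11] derive lower bounds from rotating trajectories. Those bounds do not cover restarts or schedules redesigned for each horizon.

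Lower bounds for arbitrary predetermined schedules are known for gradient descent [4, 7]. For the heavy-ball method with varying step sizes and momenta, Ma and Zhang [8] prove the last-iterate bound $\Omega(N^{-(1+\sqrt5)/2}/\log N)$.

In this work we show that, for $\beta\le\alpha^4/256$, no admissible schedule (Definition 1.1) improves the worst-case order $1/N$ of (1.3). The bound holds for every horizon and for the best iterate, and it has no logarithmic loss. We also prove acceleration on (1.2) when $\beta\ge\alpha^4/(1+3\alpha)$ and $\gamma\|H\|^2\le1$.

The proof borrows convex interpolation [12], mixtures of rotations [9, 10, 11], and the use of fresh coordinates to pass motion along a chain [4, 7, 8]. Its new ingredients are an orbit sustained by the two resolvent evaluations of the Ishikawa step, and a way to switch this orbit on and off under a varying schedule.

Throughout, $\mathcal P=\mathcal H$ and $h^{-1}=h^0=f^0$. Remark 2.7 treats other sets $\mathcal P$. The *points of iteration $k$* are $f^k,Jf^k,g^k,Jg^k$ and $h^{k+1}$.

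**Definition 1.1.** Let $\sigma\in[0,1)$. A prescribed sequence $\{(\theta^k,\delta^k)\}_{k\ge0}$ is a *$\sigma$-admissible schedule* if

$$0\le\theta^k\le1-\sigma,\qquad-\tfrac14\theta^{k-1}\theta^k\le\delta^k\le\sigma,$$

where $\theta^{k-1}$ is read as $1$ for $k=0$. For $k\ge l\ge0$ define

$$u_{l-1,l}=0,\qquad u_{l,l}=1,\qquad u_{k+1,l}=\theta^ku_{k,l}+\delta^ku_{k-1,l},$$

$$T_{k,l}=\sum_{j=l}^ku_{j,l},\qquad v^k=\sum_{l=0}^ku_{k,l},\qquad\Sigma_N=\sum_{k=0}^Nv^k=\sum_{l=0}^NT_{N,l}.$$

We call $\Sigma_N/(N+1)$ the *average momentum*. It equals $1$ without inertia.

Every schedule with $\theta^k\in[0,1]$ and $\delta^k=0$ is $0$-admissible. So are the constant pairs $(0.99,-0.1)$ and $(0.999,-0.001)$, which the experiments of [2] use up to their stopping index.

**Lemma 1.2.** *For a $\sigma$-admissible schedule, $0\le u_{k,l}\le1$. Hence $T_{k,l}\ge1$ and $1\le v^k\le k+1$. Suppose that*

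$$h^{k+1}=f^k-\beta r^k,\qquad f^{k+1}=h^{k+1}+\theta^k(h^{k+1}-h^k)+\delta^k(h^k-h^{k-1}),\tag{1.4}$$

*and that $f^t=h^t=h^{t-1}$ for some $t\ge0$. Then*

$$f^k=f^t-\beta\sum_{t\le l<k}T_{k,l}\,r^l,\qquad k\ge t.\tag{1.5}$$

*Proof.* We claim that $u_{k+1,l}\ge\frac12\theta^ku_{k,l}\ge0$. This is clear for $k=l$. It follows for $k>l$ by induction, because

$$\delta^ku_{k-1,l}\ge-\tfrac14\theta^k\theta^{k-1}u_{k-1,l}\ge-\tfrac12\theta^ku_{k,l}.$$

Now $u_{k+1,l}\le(1-\sigma)u_{k,l}+\sigma u_{k-1,l}$ gives the upper bound. Induction in (1.4) gives $h^k-h^{k+1}=\beta\sum_{l=t}^ku_{k,l}r^l$. Summing and using $f^k=h^{k+1}+\beta r^k$ proves (1.5). □

**Definition 1.3.** A *record* up to time $M$ consists of vectors $f^k,h^{k+1},s_1^k,s_2^k$ and real numbers $c_1^k,c_2^k$, for $0\le k\le M$, satisfying (1.4) with $h^{-1}=h^0=f^0$ and $r^k=\alpha s_1^k+s_2^k$. The $s_i^k$ are its *slopes*, and its *nodes* are

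$$z_1^k=f^k-s_1^k,\qquad z_2^k=f^k-r^k.$$

We index these data by labels $\mu=(i,k)$, and add a label $*$ with $s_*=z_*=0$ and $c_*=0$. Put $\ell_\mu(z)=\langle s_\mu,z\rangle-c_\mu$. The *slack* of two distinct labels is

$$D(\mu,\nu)=\ell_\nu(z_\nu)-\ell_\mu(z_\nu).$$

Multiplying all vectors by $t$ and all $c_\mu$ by $t^2$ multiplies $D$ by $t^2$. In an orthogonal sum of records, with the $c_\mu$ added, the slacks add.

**Lemma 1.4** (cf. [12]). *If all slacks of a record are nonnegative, then $\psi=\max_\mu\ell_\mu$ satisfies $\min\psi=\psi(0)=0$. Moreover, (1.3) with $\mathbb F=0$, $\mathbb G=\partial\psi$ and $\gamma=1$ reproduces the record, with $Jf^k=z_1^k$ and $Jg^k=z_2^k$.*

*Proof.* Each $\ell_\nu$ attains the maximum at $z_\nu$, so $s_\nu\in\partial\psi(z_\nu)$. The label $*$ gives the first assertion. The second follows from $z_1^k+s_1^k=f^k$ and $z_2^k+s_2^k=f^k-\alpha s_1^k$. □

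**Lemma 1.5.** *Consider an admissible schedule on $\mathcal H=\mathbb R$, with $\mathbb F=0$, $\gamma=1$, $f^0=1$ and $\psi(z)=|z|/(8\Sigma_M)$. Then $\psi\ge1/(16\Sigma_M)$ at all points of iterations $0,\dots,M$.*

*Proof.* Put $\lambda=1/(8\Sigma_M)$ and take all slopes equal to $\lambda$. By (1.5), the resulting points are at least $1-2\lambda\Sigma_M-2\lambda\ge\frac12$. Since $\psi'=\lambda$ there, they are the actual iterates. □

## 2. Lower Bound Results

In this section, fix $\alpha\in(0,1]$, $0<\beta\le\alpha^4/256$, $\sigma\in[0,1)$ and $\gamma>0$. We take $\mathbb F=0$ and $\mathbb G=\partial\psi$. The positive constants $B,c,C$ depend only on $\alpha,\beta,\sigma$, and $c,C$ may change from line to line. Replacing $\psi$ by $\psi/\gamma$ reduces all proofs to $\gamma=1$.

**Theorem 2.1.** *There is $c>0$ with the following property. For every $N\ge0$ and every $\sigma$-admissible schedule, there are a convex polyhedral function $\psi:\mathbb R^{2N+3}\to\mathbb R$ with $\min\psi=\psi(0)=0$ and an initial point with $\|f^0\|\le1$ such that*

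$$\psi(z)\ge\frac{c}{\gamma(N+1)}$$

*at every point $z$ of iterations $0,\dots,N$.*

Lemma 1.5 handles schedules with bounded average momentum. The next theorem shows that all other schedules are unstable.

**Theorem 2.2.** *There are $B,c>0$ with the following property. Suppose that a $\sigma$-admissible schedule satisfies $\Sigma_M\ge B(M+1)$. Then there are a convex polyhedral function $\psi:\mathbb R^{2M+2}\to\mathbb R$ with $\min\psi=\psi(0)=0$ and an initial point with $\|f^0\|\le1$ such that*

$$\min\{\gamma\psi(z),\|z\|\}\ge\exp\big(c\sqrt{\Sigma_M}\big)$$

*at every point $z$ of every iteration $k$ with $M\le k\le\Sigma_M$.*

We need four lemmas. The first is the only one that uses $\beta\le\alpha^4/256$.

**Lemma 2.3.** *There are a real Hilbert space, an orthogonal operator $U$ and vectors $V,S_1,S_2$ such that*

$$h^{k+1}=U^kV,\qquad s_i^k=U^kS_i,\qquad r^k=\alpha s_1^k+s_2^k\qquad(k\in\mathbb Z)$$

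*solve (1.4) for the constant pair $(\theta^k,\delta^k)=(1-\sigma,\sigma)$, with the following property. Write the nodes as $U^kZ_i$, and put $m_{ij}(\tau)=\langle U^\tau S_i,Z_j\rangle$ and $m_i=m_{ii}(0)$. Then, for some $c_0>0$,*

$$\tfrac12\big(A^2m_i+A'^2m_j\big)-AA'm_{ij}(\tau)\ge c_0(A^2+A'^2)\tag{2.1}$$

*whenever $A,A'\ge0$, $\tau\in\mathbb Z$ and $(i,\tau)\ne(j,0)$.*

*Proof.* Regard $\mathbb C$ as a real plane. Substitution shows that $r^k=e^{\mathrm ikt}r$ and $h^{k+1}=e^{\mathrm ikt}\Gamma(t)r$ solve (1.4), where

$$\Gamma(t)=\frac{\beta e^{\mathrm it}}{4\sin^2(t/2)\,(1+\sigma e^{-\mathrm it})}.$$

We combine one fast rotation with a continuum of slow ones.

*Step 1: the fast rotation.* Define $\omega\in(0,\pi)$ by $4\sin^2(\omega/2)=\beta/(1+\sigma)$. Put

$$d=\frac{1+2\sigma}{1+\sigma},\qquad\zeta=\Gamma(\omega)-1+\beta.$$

We have $(1+2\sigma)^2\le\frac{32}{27}(1+\sigma)^3$, with equality at $\sigma=\frac12$. Hence

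$$|\Gamma(\omega)-1|^2=\beta\,\frac{(1+2\sigma)^2-\sigma\beta}{(1+\sigma)^3-\sigma\beta}\le1.21\beta.$$

Also $\omega\le2\tan(\omega/2)\le1.001\sqrt{\beta/(1+\sigma)}$. Since $\sqrt\beta\le\alpha^2/16$, we obtain

$$|\zeta|\le1.2\sqrt\beta\le\tfrac3{40}\alpha^2,\qquad d\omega\le1.1\sqrt\beta\le\tfrac{11}{160}\alpha^2.\tag{2.2}$$

At frequency $\omega$, take

$$q=\frac\alpha{1+\alpha}\Big(\frac12-\frac{\mathrm i}3\Big),\qquad s_1=1-q,\qquad s_2=1-\alpha+\alpha q.$$

Then $\alpha s_1+s_2=1$, and the nodes are $z_1=\zeta+q$ and $z_2=\zeta$. Write $\overline{s_i}z_j=X_{ij}+\mathrm iY_{ij}$. From $|q|^2\le\operatorname{Re}q$ we get $|s_i|\le1$ and $\operatorname{Re}(\overline{s_i}q)\ge0$. Also $|\operatorname{Im}(\overline{s_i}q)|\le|\operatorname{Im}q|$. Therefore

$$X_{ij}\ge-|\zeta|,\qquad|Y_{ii}|\le|\operatorname{Im}q|+|\zeta|,\qquad|Y_{ii}-Y_{ij}|\le|\operatorname{Im}q|.\tag{2.3}$$

Define

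$$\Delta=\langle s_1-s_2,z_1-z_2\rangle=\frac{5\alpha^2}{36(1+\alpha)},\qquad\Lambda=-\frac{\alpha Y_{11}+Y_{22}}{(1+\alpha)d\omega}.$$

Since $\alpha Y_{11}+Y_{22}=\alpha\operatorname{Im}q+\operatorname{Im}\zeta\le-(\frac16-\frac3{40})\alpha^2$, (2.2) gives $(1+\alpha)\Lambda\ge\frac43$. Put

$$\Lambda'=\Lambda-|\zeta|-\tfrac2\pi\big(|\operatorname{Im}q|+|\zeta|\big).$$

Then

$$(1+\alpha)\Lambda'\ge\frac43-\frac3{20}-\frac2\pi\Big(\frac13+\frac3{20}\Big)>\frac45=(1+\alpha)\frac{(\operatorname{Im}q)^2}{\Delta}.\tag{2.4}$$

Set $\Delta_{ii}=0$ and $\Delta_{12}=\Delta_{21}=\Delta/2$, and consider

$$R_{ij}(t)=\Delta_{ij}+X_{ij}(1-\cos t)-Y_{ij}\sin t+Y_{ii}t+\tfrac12\Lambda t^2.$$

We have $|t-\sin t|\le t^2/\pi$. Indeed, $\sin t-t+t^2/\pi$ is symmetric about $\pi/2$ and increases on $[0,\pi/2]$ and on $[\pi,\infty)$. Thus (2.3) gives

$$R_{ii}(t)\ge\tfrac12\Lambda't^2,\qquad R_{ij}(t)\ge\tfrac12\Delta-|\operatorname{Im}q|\,|t|+\tfrac12\Lambda't^2\quad(i\ne j).$$

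By (2.4), the last quadratic has negative discriminant. Hence

$$R_{ij}(\omega\tau)>0\qquad\text{if }(i,\tau)\ne(j,0).\tag{2.5}$$

*Step 2: the slow rotations.* Put

$$\lambda=\Lambda\omega^2,\qquad\kappa_i=\lambda d+\omega Y_{ii},\qquad b=\Big(\frac{1+\sigma}{\beta(1+\alpha)\lambda}\Big)^{1/2}.$$

The definition of $\Lambda$ gives $\alpha\kappa_1+\kappa_2=0$. Let $\chi_1$ be a real number, chosen below, and let $\chi_2=-\alpha\chi_1$. At a small frequency $t>0$, take the slopes

$$\hat s_i(t)=b(\lambda+\mathrm it\kappa_i+t^2\chi_i).$$

Then $\alpha\hat s_1+\hat s_2=b(1+\alpha)\lambda$. Expanding $\Gamma$ shows that the corresponding nodes satisfy

$$b\hat z_j(t)=t^{-2}\big(1+\mathrm idt+a_jt^2+O(t^3)\big),$$

where the $a_j$ are real and independent of $\chi_1$. Consequently,

$$\overline{\hat s_i(t)}\hat z_j(t)=\frac\lambda{t^2}-\frac{\mathrm i\omega Y_{ii}}t+\chi_i+d\kappa_i+\lambda a_j+O(t).\tag{2.6}$$

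*Step 3: the mixture.* On $\mathbb C\oplus L_2([1,2];\mathbb C)$, with variable $\xi\in[1,2]$, let $U$ be multiplication by $(e^{\mathrm i\omega},e^{\mathrm i\varepsilon\xi})$. Put $S_i=(s_i,\hat s_i(\varepsilon\xi))$, and determine $V$ through $\Gamma$ at each frequency. Let

$$D_{ij}(\tau)=\tfrac12(m_i+m_j)-m_{ij}(\tau).$$

By (2.6), $D_{12}(0)+D_{21}(0)\to\Delta$ as $\varepsilon\to0$. The limit of $D_{12}(0)$ is $\frac12(\chi_2-\chi_1)$ plus a number independent of $\chi_1$. Choose $\chi_1$ so that this limit is $\Delta/2$. The identity

$$\operatorname{Re}\big[(1-e^{-\mathrm it})(X+\mathrm iY)\big]=X(1-\cos t)-Y\sin t$$

and (2.6) now give $D_{ij}(\tau)\to R_{ij}(\omega\tau)$ for each fixed $\tau$.

For large $\tau$, use $\int_1^2(1-\cos\xi t)\,d\xi\ge c\min\{t^2,1\}$. With $\hat\tau=\min\{|\tau|,1/\varepsilon\}$, the same formulas give

$$D_{ij}(\tau)\ge c\hat\tau^2-C\hat\tau-C,$$

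uniformly for small $\varepsilon$. Together with (2.5), this bounds all $D_{ij}(\tau)$ with $(i,\tau)\ne(j,0)$ below by one positive constant, for all small $\varepsilon$.

Finally, $m_i=\lambda/(2\varepsilon^2)+O(1)$, so $\frac12(m_1+m_2)-\sqrt{m_1m_2}\to0$. Fix a sufficiently small $\varepsilon$. There is then $\vartheta\in[0,1)$ such that $m_{ij}(\tau)\le\vartheta\sqrt{m_im_j}$ whenever $(i,\tau)\ne(j,0)$. This gives (2.1) with $c_0=\frac12(1-\vartheta)\min\{m_1,m_2\}$. □

We now fix a $\sigma$-admissible schedule and a horizon $M$. Given $\eta\in(0,1)$, call $k$ *good* if $1-\theta^k-\delta^k\le\eta$, and *bad* otherwise. At a good index, $(\theta^k,\delta^k)$ is within $\eta$ of $(1-\sigma,\sigma)$.

A *block* is a set $\{t,\dots,t+m-1\}\subset[0,M-1]$ of good indices, where $m\ge16$ is a power of two. Its *center* and its *window* are

$$K=t+m/2,\qquad W=\{K-m/4,\dots,K+m/4+3\}.$$

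For a set $E$ of times, let $\mathbf 1_E(\mu,\nu)$ equal $1$ if at least one of the two labels has its time in $E$, and $0$ otherwise.

**Lemma 2.4.** *There are $\rho>1$ and $C$ such that the following holds for all sufficiently small $\eta$. Given a block, put $A_k=\rho^{m/4-|k-K|}$ for $|k-K|\le m/4$, and $A_k=0$ otherwise. Put $A_{(i,k)}=A_k$ and $A_*=0$. Then there is a record up to time $M$ with $f^0=0$ and*

$$D(\mu,\nu)\ge A_\mu^2+A_\nu^2-C\,\mathbf 1_W(\mu,\nu).$$

*Proof.* Let $1<\rho\le2$. Set $h^{k+1}=A_kU^kV$ and $s_1^k=A_kU^kS_1$. Define $f^k$ and then $s_2^k$ by (1.4), and put $c_\mu=\frac12\langle s_\mu,z_\mu\rangle$. Thus

$$D(\mu,\nu)=\tfrac12\langle s_\mu,z_\mu\rangle+\tfrac12\langle s_\nu,z_\nu\rangle-\langle s_\mu,z_\nu\rangle.$$

The data at time $k$ involve only the amplitudes $A_{k-3},\dots,A_k$. For $K-m/4+3\le k\le K+m/4$, these differ from $A_k$ by at most $C(\rho-1)A_k$, and $k-1$ is good. At the six other times of $W$ they are at most $4$. Outside $W$ they vanish. Hence

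$$\|s_i^k-A_kU^kS_i\|+\|z_i^k-A_kU^kZ_i\|\le C(\eta+\rho-1)A_k+C\,\mathbf 1_{\{k\in W\}},$$

with $C$ independent of $\eta$, $\rho$ and $m$. For small $\eta$ and $\rho-1$, (2.1) and Young's inequality give

$$D(\mu,\nu)\ge\tfrac12c_0(A_\mu^2+A_\nu^2)-C\,\mathbf 1_W(\mu,\nu).$$

Rescaling finishes the proof. □

This record has exponentially large slack near the center of the block, at the price of a bounded deficit. The next record pays that deficit, at a cost confined to three earlier times of our choice.

**Lemma 2.5.** *The following holds if $\eta$ is sufficiently small and $m$ is sufficiently large. Given a block $\{t,\dots,t+m-1\}$, let $t_0=0$ or $3\le t_0\le t$. Put*

$$E=\{t_0-3,t_0-2,t_0-1\}\cap[0,M],\qquad L=\sum_{l=t_0}^{t+m-1}T_{M,l}.$$

*Then there is a record in $\mathbb R$ up to time $M$, with $f^0=5L$ if $t_0=0$ and $f^0=0$ otherwise, such that*

$$D(\mu,\nu)\ge\frac{\alpha^2}{32m}\mathbf 1_W(\mu,\nu)-CL^2\,\mathbf 1_E(\mu,\nu).$$

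*Proof.* If $t_0\ge3$, let all data vanish before time $t_0-3$. For $k\in E$, set $h^{k+1}=5L$ and $s_1^k=c_1^k=c_2^k=0$, and determine $s_2^k$ from (1.4). For either choice of $t_0$ we then have $f^{t_0}=h^{t_0}=h^{t_0-1}=5L$.

Write $W=\{t_1,\dots,t_2\}$. For $t_0\le k<t_1$, let both slopes equal $1$. Along the labels $(1,t_1),(2,t_1),(1,t_1+1),\dots,(2,t_2)$, lower the slope by $\alpha/(4m)$ at each label. These slopes lie in $[\frac12,1)$. After time $t_2$, let both slopes vanish.

By (1.5), $f^k$ is nonincreasing for $k\ge t_0$, and all nodes at these times lie in $[3L-2,5L]\subset[1,5L]$.

For the constant pair $(1-\sigma,\sigma)$, every $u_{k,l}$ with $k\ge l$ is at least $1-\sigma$. Fix an integer $n_0\ge12/(\beta(1-\sigma))$. By continuity, if $\eta$ is small, then $u_{k+1,l}\ge(1-\sigma)/2$ whenever $0\le k-l<n_0$ and $l,\dots,k$ are good. For $m\ge4n_0$, it follows that

$$f^k-f^{k+1}\ge\beta\sum_{l=k-n_0+1}^ku_{k+1,l}r^l\ge3\qquad(t_1-1\le k\le t_2).$$

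Each node at a time $k\ge t_0$ lies in $[f^k-2,f^k]$. For $k\in W$ we also have $z_1^k-z_2^k=\alpha s_1^k-\alpha/(4m)\ge\alpha/4$.

Leave aside the labels with time in $E$. In increasing order, the remaining nodes are those of slope $0$, then those of $W$ in reverse order, then those of slope $1$. Each node of $W$ differs from its neighbors by at least $\alpha/4$ in position and by at least $\alpha/(4m)$ in slope.

Let $\phi'$ be the nondecreasing piecewise linear interpolant of these pairs $(z_\mu,s_\mu)$, let $\phi(0)=0$, and put $c_\mu=s_\mu z_\mu-\phi(z_\mu)$. Then

$$D(\mu,\nu)=\int_{z_\mu}^{z_\nu}\big(\phi'(z)-s_\mu\big)\,dz\ge0.$$

If one label has its time in $W$, the integral is at least $\frac12\cdot\frac\alpha4\cdot\frac\alpha{4m}$. Finally, all data of the record are $O(L)$, so $D\ge-CL^2$ for pairs involving $E$. □

**Lemma 2.6.** *Fix $\eta\in(0,1)$. There is $c_1>0$ such that, for every sufficiently large power of two $m_0$, there is $B$ with the following property. If $\Sigma_M\ge B(M+1)$, then there are $n$ disjoint blocks of a common length $m\ge m_0$ with*

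$$nm^3\ge\Sigma_M,\qquad nm\ge c_1\sqrt{\Sigma_M}.\tag{2.7}$$

*The constants do not depend on $M$ or on the schedule.*

*Proof.* Write $\Sigma=\Sigma_M$. With $v^{-1}=0$, we have $v^{k+1}=\theta^kv^k+\delta^kv^{k-1}+1$. Put

$$Q_k=v^k+\sigma v^{k-1},\qquad d_k=(1-\sigma-\theta^k)v^k+(\sigma-\delta^k)v^{k-1}\ge0.$$

Then $Q_0=1$ and $1\le Q_{k+1}=Q_k+1-d_k$. Thus $d_k\le Q_k$ and $Q_{k+1}^2\le Q_k^2-d_k^2+3Q_k$. Summing gives $\sum_{k<M}d_k^2\le6\Sigma$. Since

$$v^{k+1}-v^k=-\sigma(v^k-v^{k-1})+1-d_k$$

and $M+1\le\Sigma$, we also have $\sum_{k\le M}(v^k-v^{k-1})^2\le C\Sigma$.

At a bad index, $d_k\ge\eta\min\{v^k,v^{k-1}\}$, and therefore

$$Q_k\le2d_k/\eta+2|v^k-v^{k-1}|.$$

Cut $\{0,\dots,M\}$ into intervals starting at $0$ and at the bad indices in $[1,M-1]$. Denote their starting points by $k_j$ and their lengths by $l_j$. The estimates above give $\sum_jQ_{k_j}^2\le C_\eta\Sigma$. On the $j$th interval, $v^k\le Q_{k_j}+l_j$. By the Cauchy–Schwarz inequality,

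$$\Sigma\le\Big(C_\eta\Sigma\sum_jl_j^2\Big)^{1/2}+\sum_jl_j^2.$$

Hence $\Sigma\le C_1\sum_jl_j^2$, where $C_1$ depends only on $\sigma$ and $\eta$.

Take $c_1^2=1/(96C_1)$, $m_0>96C_1$ and $B\ge6m_0C_1$. For each power of two $m\ge m_0$, let $n_m$ count the intervals with $2m\le l_j<4m$. Each such interval contains a block of length $m$.

Suppose that no pair $(n_m,m)$ satisfies (2.7). Then each nonzero $n_m$ satisfies $n_m<\Sigma/m^3$ or $n_m<c_1\sqrt\Sigma/m$, and the second alternative forces $m<c_1\sqrt\Sigma$. Summing over powers of two gives

$$\sum_jl_j^2\le2m_0(M+1)+\frac{32\Sigma}{m_0}+32c_1^2\Sigma<\frac\Sigma{C_1},$$

a contradiction. □

*Proof of Theorem 2.2.* Fix $\rho$ and $\eta$ for Lemmas 2.4 and 2.5. We choose $m_0$ large below, and then $B$. Write $\Sigma=\Sigma_M$, and let $K_1<\dots<K_n$ be the centers of the blocks from Lemma 2.6.

*Step 1: linking the blocks.* Apply Lemma 2.5 to block $j$, with $t_0=0$ for $j=1$ and $t_0=K_{j-1}+2$ for $j\ge2$. Denote the resulting quantities by $L_j$ and $E_j$. Thus $E_1=\emptyset$ and $E_j=\{K_{j-1}-1,K_{j-1},K_{j-1}+1\}$ for $j\ge2$.

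Each time belongs to at most two of the sums defining the $L_j$, so $\sum_jL_j\le2\Sigma$. By the arithmetic-geometric mean inequality and (2.7),

$$\prod_{j=1}^nL_j\le(2\Sigma/n)^n\le(2m^3)^n.\tag{2.8}$$

Multiply the record of Lemma 2.5 by a suitable constant times $\sqrt m$, and take its orthogonal sum with the record of Lemma 2.4 for the same block. The resulting $j$th record has slack

$$D_j(\mu,\nu)\ge A_{j,\mu}^2+A_{j,\nu}^2-C_2mL_j^2\,\mathbf 1_{E_j}(\mu,\nu),$$

where $C_2$ depends only on $\alpha,\beta,\sigma$. Its initial point is $0$ for $j\ge2$. After enlarging $C_2$, the initial point for $j=1$ has squared norm at most $C_2mL_1^2$.

Put

$$G=\rho^{m/2-2},\qquad w_j=G^{j-1}\prod_{i=1}^j(C_2mL_i^2)^{-1}.$$

Take the orthogonal sum of the $n$ records, with the $j$th multiplied by $\sqrt{w_j}$. Its initial point has norm at most $1$.

On $E_j$ we have $A_{j-1,k}^2\ge G$, and $w_{j-1}G=w_jC_2mL_j^2$. Hence the positive term of record $j-1$ covers the negative term of record $j$. The total slack therefore satisfies

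$$D(\mu,\nu)\ge w_n(A_{n,\mu}^2+A_{n,\nu}^2)\ge0.$$

Let $K=K_n$ and $\mu_0=(2,K)$. If $m_0$ is large enough, (2.8) gives

$$D(\mu,\mu_0)\ge w_nG\ge\Big(\frac{\rho^{m/2-2}}{4C_2m^7}\Big)^n\ge\rho^{mn/4}\qquad(\mu\ne\mu_0).\tag{2.9}$$

*Step 2: turning slack into a lasting error.* Discard all labels after time $K$. Since $K<M$, the initial point and the remaining slopes span a space of dimension at most $2M+1$. This space contains all remaining nodes, and we identify it with a subspace of $\mathbb R^{2M+1}$.

Put $R=\frac12\rho^{mn/8}$, which is at least $1$ for large $m_0$. Add a real coordinate $\xi$ and define

$$\psi(z,\xi)=\max\Big\{\max_{\mu\ne\mu_0}\ell_\mu(z),\ \ \ell_{\mu_0}(z)-R\xi,\ \ \xi\Big\}.$$

The label $*$ is included in the inner maximum, and $\min\psi=\psi(0)=0$.

Start from $(f^0,0)$. For $\mu\ne\mu_0$ we have $(s_\mu,0)\in\partial\psi(z_\mu,0)$. By (2.9), the middle piece attains the maximum at $(z_{\mu_0},R)$, so $(s_{\mu_0},-R)\in\partial\psi(z_{\mu_0},R)$. As in Lemma 1.4, the algorithm follows the record. The last coordinate of $r^l$ is $0$ for $l<K$ and $-R$ for $l=K$.

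Every subgradient of $\psi$ has last coordinate at most $1$. Hence the last coordinate of $r^l$ is at most $2$ for $l>K$, whatever the other coordinates do. By (1.5), all points of an iteration $k>K$ have

$$\xi\ge\beta R-2\Sigma_k-2.$$

For $M\le k\le\Sigma$, (2.7) and Lemma 1.2 show that this is at least

$$\tfrac12\beta\rho^{c_1\sqrt\Sigma/8}-(\Sigma+1)(\Sigma+2)-2.$$

Since $\Sigma\ge B$, this exceeds $e^{c\sqrt\Sigma}$ for a suitable $c>0$ and sufficiently large $B$. Both $\psi$ and the norm are at least $\xi$. □

*Proof of Theorem 2.1.* If $\Sigma_N<B(N+1)$, apply Lemma 1.5 with $M=N$.

Otherwise, let $M\le N$ be the first index with $\Sigma_M\ge B(N+1)$. Since $v^M\le N+1$, we have $\Sigma_M\le(B+1)(N+1)$. We may assume $B\ge1$, so $N\le\Sigma_M$. Add the functions of Lemma 1.5 and Theorem 2.2 in separate variables. The first is at least $1/(16\Sigma_M)$ during iterations $0,\dots,M$, and the second is at least $1$ during iterations $M,\dots,N$. Both are nonnegative, and $\|f^0\|^2\le2$.

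Replacing $\psi$ by $t^2\psi(\cdot/t)$ and $f^0$ by $tf^0$ multiplies all iterates by $t$. Taking $t=1/\sqrt2$, and adding unused coordinates if necessary, proves the theorem with $c=1/(32(B+1))$. □

**Remark 2.7.** (i) The examples satisfy the assumptions of [2, Theorem 2.2] once the inertia is set to zero after the horizon.

(ii) Rescaling preserves the ratio $\psi(z)/\|f^0\|^2$, and it can place any finite part of a run inside an arbitrarily small ball about $0$. So Theorem 2.1, read as a bound on this ratio, holds for every closed convex $\mathcal P\subset\mathbb R^{2N+3}$ with $0$ in its interior. It also holds if the inertial terms of an admissible schedule are clipped to prescribed positive lengths to enforce summability.

(iii) Suppose that $\limsup_N\Sigma_N/(N+1)>B$. Then $\{f^k\}$ is unbounded for a single proper, convex, lower semicontinuous function on $\ell_2$ that has a minimizer. Indeed, choose horizons $M_j$ in Theorem 2.2 with $\exp(c\sqrt{\Sigma_{M_j}})\ge4^j$, rescale the $j$th example by $t=2^{-j}$, and add the examples in separate variables.

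**Example 2.8.** For Nesterov's schedule $\theta^k=k/(k+3)$, $\delta^k=0$, we have $v^k=(k+3)/4$ for $k\ge1$. Thus $\Sigma_N\ge N^2/8$, and the worst-case error is at least $e^{cN}/\gamma$ for large $N$. Every prescribed pattern of restarts gives another $0$-admissible schedule. By Theorem 2.1, none of them achieves a better worst-case order than $1/N$.

## 3. Applications

In this section, we determine the optimal order of (1.3) for problem (1.2) on both sides of the scale $\beta\asymp\alpha^4$. This problem class contains the LASSO models used in [2]. We now allow all $\alpha,\beta\in(0,1]$, and we write $x^k=Jg^k$.

**Theorem 3.1.** *Suppose that $\gamma\|H\|^2\le1$ and $\delta^k=0$ for all $k$.*

*(i) If $\theta^k=0$ for all $k$, then*

$$\min_{k\le N}\Phi(x^k)-\Phi(f^*)\le\frac{\|f^0-f^*\|^2}{2\beta\gamma(N+1)}.$$

*(ii) If $\beta\ge\alpha^4/(1+3\alpha)$ and $\theta^k=k/(k+3)$, then*

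$$\Phi(x^N)-\Phi(f^*)\le\frac{2\|f^0-f^*\|^2}{\beta\gamma(N+2)^2}.$$

*Proof.* Put $\phi=\gamma(\Phi-\Phi(f^*))$ and $[u,v]=\langle u,v\rangle-\gamma\langle Hu,Hv\rangle$. This form is positive semidefinite, and its seminorm satisfies $|u|\le\|u\|$. Since $(I-\gamma H^*H)(f-Jf)\in\partial\phi(Jf)$, we have

$$\phi(Jf)-\phi(z)\le[f-Jf,Jf-z]\qquad\text{for all }f,z.\tag{3.1}$$

For a point $f$, write

$$p=Jf,\quad a=f-p,\quad x=J(f-\alpha a),\quad r=f-x,\quad b=r-\alpha a,\quad q=p-x,\quad h=f-\beta r.$$

Then $a=r-q$ and $a-b=\alpha r-(1+\alpha)q$.

(i) Applying (3.1) to both evaluations of $J$, with $z=f^*$, gives

$$[r,f-f^*]\ge\phi(x)+\alpha|a|^2+[b,r]\ge\phi(x)+\tfrac12|r|^2.$$

Hence

$$|h-f^*|^2\le|f-f^*|^2-2\beta\phi(x).\tag{3.2}$$

Summing over the iterations proves (i).

(ii) Put $\beta_0=\alpha^4/(1+3\alpha)$ and write $\beta=t+(1-t)\beta_0$ with $t\in[0,1]$. Define

$$n=(1-t)\alpha(1-\alpha),\qquad m=\alpha-n=t\alpha+(1-t)\alpha^2.$$

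Since $\beta_0\le\alpha$, we have $n\le\alpha(1-\beta)$. The quadratic form

$$Q(u,v)=\tfrac{1-\beta}2|u|^2+n[u,v]+\tfrac{n\alpha}2|v|^2$$

is therefore nonnegative. Young's inequality gives

$$\alpha[a-b,q]\le\tfrac12|r|^2,\qquad\alpha^2[a-b,q]\le\tfrac{\beta_0}2|r|^2-\tfrac{\alpha^2(1-\alpha)}2|q|^2.$$

Combining these with weights $t$ and $1-t$, we obtain

$$m[a-b,q]\le\tfrac\beta2|r|^2-\tfrac{n\alpha}2|q|^2.\tag{3.3}$$

Let bars denote the quantities belonging to a second point $\bar f$. Apply (3.1) to the pairs $(p,\bar p)$, $(p,\bar x)$, $(x,\bar x)$ and $(x,p)$, with weights $n,m,1,m$. The sum is

$$n\big(\phi(p)-\phi(\bar p)\big)+(1+m)\big(\phi(x)-\phi(\bar x)\big)\le[r,x-\bar x]+n[r-q,q-\bar q]+m[a-b,q].\tag{3.4}$$

Define

$$\Psi(f)=n\phi(p)+(1+m)\phi(x)+Q(r,-q)+\tfrac n2|q|^2.$$

Then $\Psi(f)\ge\phi(x)$ and $\Psi(f^*)=0$. Insert (3.3) into (3.4), use $f-\bar h=x-\bar x+r-(1-\beta)\bar r$, and expand. This gives

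$$\Psi(f)-\Psi(\bar f)\le[r,f-\bar h]-\tfrac\beta2|r|^2-Q(r-\bar r,\bar q)-\tfrac n2|q-\bar q|^2.\tag{3.5}$$

We drop the last two terms and conclude by the telescoping argument of [1]. Put $t_k=(k+2)/2$ and $w^k=t_kf^k-(t_k-1)h^k-f^*$. Since $\theta^k=(t_k-1)/t_{k+1}$, we have $w^{k+1}=w^k-\beta t_kr^k$.

Use (3.5) at $f=f^k$ twice: with $\bar f=f^{k-1}$ and weight $t_k(t_k-1)$, and with $\bar f=f^*$ and weight $t_k$. The first use is omitted for $k=0$. We obtain

$$t_k^2\Psi(f^k)-t_k(t_k-1)\Psi(f^{k-1})\le\frac{|w^k|^2-|w^{k+1}|^2}{2\beta}.$$

Since $t_k(t_k-1)\le t_{k-1}^2$, summation yields $t_N^2\Psi(f^N)\le\|f^0-f^*\|^2/(2\beta)$. □

Define the optimal worst-case error by

$$\mathcal E_N(\alpha,\beta)=\inf_{\text{schedules}}\ \sup_{\text{problems}}\ \min_{k\le N}\ \gamma\big(\Phi(x^k)-\Phi(f^*)\big).$$

The infimum is over $0$-admissible schedules, which may depend on $N$. The supremum is over problems (1.2) in all dimensions, with $\gamma\|H\|^2\le1$ and $\|f^0-f^*\|\le1$.

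**Corollary 3.2.** *For every $N\ge0$,*

$$\frac{c(\alpha,\beta)}{N+1}\le\mathcal E_N(\alpha,\beta)\le\frac1{2\beta(N+1)}\qquad\text{if }\beta\le\frac{\alpha^4}{256},$$

*where $c(\alpha,\beta)>0$, and*

$$\frac1{8(N+1)(N+2)}\le\mathcal E_N(\alpha,\beta)\le\frac2{\beta(N+2)^2}\qquad\text{if }\beta\ge\frac{\alpha^4}{1+3\alpha}.$$

*Proof.* The upper bounds are Theorem 3.1. For the lower bounds, take $H=0$ and $y=0$. The first is Theorem 2.1. The second follows from Lemma 1.5, because $\Sigma_N\le(N+1)(N+2)/2$. □

**Remark 3.3.** (1) The weights $\alpha=0.8$ and $\beta=0.9$ of the application in [2] lie in the accelerated range. So do the variants PDI-TFBS(II) and (III) of [2], which have $\beta=1$. For PDI-TFBS(I), which has $\alpha=1$, the optimal order is $1/N$ for $\beta\le1/256$ and $1/N^2$ for $\beta\ge1/4$.

(2) The order $\sqrt{\Sigma_M}$ of the exponent in Theorem 2.2 cannot be improved. For $m\le M$, use the pair $(1-\sigma,\sigma)$ during the first $m$ iterations and no inertia afterwards. Then $\Sigma_M\ge(1-\sigma)m^2/2$. The absolute values of the three extrapolation coefficients sum to at most $3$. For $\|f^0-f^*\|\le1$, (3.2) therefore gives $\phi(x^k)\le9^m/(2\beta)\le\exp(C\sqrt{\Sigma_M})$ for all $k$.

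(3) The lower bound of order $1/N$ uses a general polyhedral regularizer. We do not claim it for the $\ell_1$ norm alone.

## 4. Conclusions

For constant weights and admissible prescribed inertia, with the projection inactive, the size of $\beta$ relative to $\alpha^4$ governs whether algorithm (1.3) can be accelerated on regularized least squares problems with $\gamma\|H\|^2\le1$. If $\beta\le\alpha^4/256$, inertia improves the worst-case best-iterate error by at most a factor independent of $N$, and every schedule with large average momentum is unstable. If $\beta\ge\alpha^4/(1+3\alpha)$, one inertial term already gives the optimal order $1/N^2$.

The behavior between these two bounds remains open. Our results also leave open varying weights and step sizes, schedules outside the admissible class, and adaptive rules other than the clipping in Remark 2.7.
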